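# Market shares of competing agents with finitely many bids in a simple model of auctions

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the one-winner auction of D'Hulst and Rodgers, each of $d$ sellers offers a bid from a personal list, the lowest offer wins, and the losers replace their offers by uniform random numbers. We determine the market shares after $T$ rounds, for lists of $N$ initially independent uniform bids, when $d$ is fixed and $\log T/\log N\to\gamma>1$. For $\gamma\le d$ the shares are equal. For $\gamma>d$ the symmetry is broken: the owner of the lowest bid drawn so far wins a fraction $1-(d-1)/\gamma$ of the rounds, and each rival wins $1/\gamma$. The cumulative shares then converge in law to an affine image of a Dirichlet distribution. For finite $\gamma>d$, the leader's cumulative bid distribution at a typical time is $x^{1/\gamma+o(1)}$ at prices $x=T^{-\beta}$, $0<\beta<1$. For infinite lists, the time-averaged shares become equal whenever the initial densities put mass $O(\sqrt x)$ below $x$.

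## I. Introduction

Simple models of adaptive agents are used to ask what kind of market is produced by trial and error. A basic question is whether sellers who follow the same rule end up with the same amount of business.

D'Hulst and Rodgers [1] proposed a model in which sellers keep their successful bids and redraw the others. For two players with infinite lists of bids, they found a continuum of stationary states, with cumulative distributions $x^\alpha$ and $x^{1-\alpha}$, where $\alpha$ is the losing probability of the first player. On the basis of symmetry arguments and simulations they proposed that $\alpha=1/2$ is the state seen in practice. More generally, they concluded that players become identical unless a market structure separates them. They did not solve the dynamics from unequal initial conditions, and we know of no later solution of this selection problem.

Here we solve it at the level of market shares, for any number of players in the game with one winner. The symmetric prediction holds for infinite lists without too much initial mass near zero. For lists of $N$ bids it holds for about $N^d$ rounds and then fails. A single exceptionally low bid, although offered only once in $N$ rounds, gives its owner a macroscopic advantage. For two players, every losing probability in the family of Ref. [1] occurs as the market ages.

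Rigorous scaling limits are known for a different auction, in which bidders move their bids up or down by a fixed step [2]. Our mechanism is closer to trap models [3] and record dynamics [4], since low bids are long-lived traps and each new record can reorganize the market. The Dirichlet occupation law of a Markov chain that switches at a rate inversely proportional to time is known [5], as is its two-state case [6]. What we prove is that the auction reduces to such a chain, and with which rates and shares. We also use Bourgain's variation inequality [7,8], Riesz's rising sun argument, and the blow-up method familiar from nonlinear partial differential equations.

The model and the results are given in the next section, and Sec. III collects some preliminary estimates. In Secs. IV and V we bound from below and from above the number of low bids that a player accumulates. Infinite lists are treated in Sec. VI. We obtain the market shares in Sec. VII and the leader's bid distribution in Sec. VIII. The last section summarizes the results and what remains open.

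## II. The $d$ player game

There are $d\ge2$ players, each with a list of $N$ bids. Initially all bids are independent and uniform on $(0,1)$. In each round every player offers a uniformly chosen entry of his list. The lowest offer wins, and each of the $d-1$ losers replaces his offer by a new uniform number. This is the second game of Sec. III of Ref. [1], and for $d=2$ it is the basic game of that paper.

We let a round last a time $1/N$, so that $T$ rounds last $\tau=T/N$. Let $F_i(x,t)$ be the fraction of the bids of player $i$ that are at most $x$, and $F_i(J,t)$ the fraction in an interval $J$. An offer $x$ by player $i$ loses with probability

$$r_i(x,t)=1-\prod_{j\ne i}\bigl(1-F_j(x,t)\bigr).\tag{1}$$

For infinite lists, the densities $P_i=\partial_xF_i$ obey

$$\partial_tP_i=-r_iP_i+\lambda_i,\qquad \lambda_i(t)=\int_0^1r_iP_i\,dx.\tag{2}$$

Losing bids leave through the first term and are redistributed by the second. For finite lists, $\lambda_i(t)$ denotes the indicator that $i$ loses the current round. In both cases $0\le\lambda_i\le1$ and $\sum_i\lambda_i=d-1$.

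The lowest bid drawn so far is the *record*, and its owner is the *leader*. The record cannot lose, so it is always on the leader's list. Among the first $n$ rounds, let $W_i(n)$ be the number won by $i$, and $V_i(n)$ the number in which $i$ is the leader.

**Theorem 1.** *Fix $d\ge2$. Let $T\to\infty$ with $\log N/\log T\to1/\gamma$, where $1<\gamma\le\infty$, and put $\theta=\min(1/d,1/\gamma)$.*

*(a) For each $i$, in probability,*

$$\frac1T\max_{n\le T}\bigl|W_i(n)-\theta n-(1-d\theta)V_i(n)\bigr|\to0.$$

*(b) The vector $(W_i(T)/T)_i$ converges in law to $(\theta+(1-d\theta)D_i)_i$, where $D$ has the Dirichlet distribution with all parameters equal to $(1-\theta)/(d-1)$.*

*(c) Let $d<\gamma<\infty$ and $0<\beta<1$. At an independent uniform time in $[0,\tau]$, the fraction of the leader's bids below $T^{-\beta}$ is $T^{-\beta/\gamma+o(1)}$ in probability.*

The case $\gamma=\infty$ includes fixed $N$.

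**Theorem 2.** *Let probability densities $P_i$ solve Eq. (2), with $F_i(x,0)\le C\sqrt x$ for all $i$ and $x$. Then $t^{-1}\int_0^t(1-\lambda_i)\to1/d$ for every $i$.*

All bounded initial densities are covered. For $d=2$ the exponent $1/2$ cannot be lowered, because of the stationary states $x^\alpha,x^{1-\alpha}$.

The following heuristic explains the exponents. A leader who draws a fraction $\alpha$ of all new bids builds a distribution proportional to $x^\alpha$. It equals $1/N$ at the record, $x\approx1/T$, and it equals $1$ at $x=1$. Hence $\alpha=\log N/\log T$, which is an advantage when it is below $1/d$. The difficulty is that $\alpha$ is produced by the game itself and could fluctuate on every time scale.

Whenever player 1 is singled out we write

$$G=\sum_{j\ne1}F_j,\qquad \mu=\sum_{j\ne1}\lambda_j=d-1-\lambda_1.$$

We will use $\max\bigl(G/(d-1),\,G-G^2\bigr)\le r_1\le G$, and $F_1\le r_j\le F_1+G$ for $j\ne1$.

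## III. Fluctuations and typical times

Take a time interval $I$ of length $L$, chosen independently of the game, and consider only the bids drawn during $I$. For a player $i$, a price interval $J$ and $[s,u]\subset I$, the *inflow* and *outflow* are $1/N$ times the numbers of these bids that he draws in $J$ and discards from $J$ during $[s,u]$. Up to rounding, their compensators are

$$|J|\int_s^u\lambda_i\,dv\qquad\text{and}\qquad\int_s^u\!\!\int_Jr_i\,dF_i\,dv.$$

Here $dF_i$ is restricted to the bids considered, while $r_i$ is computed from all bids.

**Lemma 1.** *The following holds with probability tending to one as $Z_0\to\infty$, uniformly in $N$ and $L$. For all $Z\ge Z_0$, all $J\subset[0,Z/(NL)]$ and all $i,s,u$, each flow differs from its compensator $A$ by at most*

$$A/\log Z+(\log Z)^4/N.$$

*Proof.* We work with counts and with integer $Z$. First let the endpoints of $J$ be multiples of $1/(NL)$, or $1$. If a counting process $S$ has steps in $\{0,1\}$ and compensator $A$, then $\exp(qS-(q+q^2)A)$ is a supermartingale for $|q|\le1$. Take $q=\pm1/\log Z$. Starting from a stopping time, the probability that $|\Delta S-\Delta A|$ ever exceeds $\Delta A/\log Z+\log^3Z$ is at most $2e^{-\log^2Z}$.

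Apply this at the start of $I$ and at the first $Z^2$ jumps. The number of draws below $Z/(NL)$ is binomial with mean $O(Z)$, so further jumps occur with probability at most $e^{-Z^2+O(Z)}$. An arbitrary starting time can be moved to the next jump for an upper deviation, or to the preceding jump for a lower one, at a cost of at most $1$. There are $O(Z^2)$ intervals $J$, so the failure probabilities are summable in $Z$.

In a single grid cell the inflow compensator over $I$ is $O(1)$. The inflow count, hence the outflow count, hence the outflow compensator, are therefore $O(\log^3Z)$ there. This allows arbitrary endpoints. ∎

Regard the initial lists as drawn in $N$ preliminary rounds, and apply the lemma to the whole history with $Z=N+T$. All flows then equal their compensators up to

$$o(A)+o(k_T),\qquad k_T=(\log T)^5/N.\tag{3}$$

A bid $x$ of player $i$ survives an accumulated hazard $\int r_i(x,v)dv\ge\log^2T$ with probability $O(e^{-\log^2T})$, and at most $2dT$ bids are ever drawn. Let $\mathcal G$ be the event that Eq. (3) holds and no bid survives such a hazard. Its probability tends to one.

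Next we consider backward averages from a time $t$,

$$\bar\lambda_i(\ell)=\frac1\ell\int_{t-\ell}^t\lambda_i,\qquad \alpha_t(\ell)=\frac{\bar\lambda_1(\ell)}{d-1},$$

with $\lambda_i=0$ outside $[0,\tau]$. We define $\bar\mu$ in the same way. Call $t$ *$M$-tame* if $\sum_n|\bar\lambda_i(\ell_{n+1})-\bar\lambda_i(\ell_n)|^3\le M^3$ for every $i$ and every monotone sequence of scales. Bourgain's inequality [7,8] states that, for the averages of any $\xi\in L^2(\mathbb R)$, the least such $M$ has $L^2$ norm at most $C\|\xi\|_2$ as a function of $t$. We use three deterministic facts.

**(F1)** By this inequality, the times in $[0,\tau]$ that are not $M$-tame have measure at most $C\tau/M^2$.

**(F2)** Given $\delta>0$, call a scale $\ell$ *regular* if $|\bar\lambda_1(\ell')-\bar\lambda_1(\ell)|\le\delta$ for $\delta\ell\le\ell'\le\ell$. At a regular scale,

$$\Bigl|\int_s^u\lambda_1-(u-s)\bar\lambda_1(\ell)\Bigr|\le2\delta\ell\quad\text{for }[s,u]\subset[t-\ell,t],$$

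and likewise for $\mu$. At an $M$-tame time, the number of irregular scales in a sequence $\ell_0(1+h)^{-n}$ is bounded in terms of $M,\delta,h$. Indeed, irregular scales with disjoint ranges $[\delta\ell,\ell]$ each contribute $\delta^3$ to the variation.

**(F3)** Let $|\xi|\le1$ have average $\xi_I$ on an interval $I$, and let $0<\epsilon<1$. There is a set of times $t$, of measure at least $\epsilon|I|/6$, for which $[t-\epsilon|I|/6,t]\subset I$ and $\bar\xi(\ell)\ge\xi_I-\epsilon$ for all $\ell\le\epsilon|I|/6$. To see this, note that the primitive of $\xi-\xi_I+\epsilon$ rises by $\epsilon|I|$ with slope at most $3$. It is therefore at its running maximum on a set of measure at least $\epsilon|I|/3$. Remove from this set the initial $\epsilon|I|/6$ of $I$.

## IV. The advantage of the leader

In this section $\gamma>2$. Let $t_0$ be uniform on $[0,\tau]$ and independent of the game, and label the leader at $t_0$ as player 1. Let $I=[t_0-L,t_0]$, where $L=\tau T^{-o(1)}$ is deterministic and $L\le\tau/\log T$. Put

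$$x_*=\sqrt{\log T}/T,\qquad K=\lfloor\sqrt{\log\log T}\rfloor.$$

Call $I$ *seeded* if no bid below $x_*$ is drawn in $I$, and throughout $I$ player 1 leads and holds at least $K$ bids below $x_*$. We first show that a leader who loses often has these bids.

**Lemma 2.** $\mathbb E[\alpha_{t_0}(L);\ I\text{ not seeded}]\to0$.

*Proof.* Order the draws in time, and by player within a round. Call a bid *marked* as long as no smaller bid has been drawn after it. For a fixed player $i$, let $X$ be his $K$th smallest marked bid, with $X=1$ if he has fewer than $K$. Let $\Psi$ be the sum of $\min(T,1/x)$ over his $K$ smallest marked bids.

A draw unmarks $x$ with probability $x$, which costs $\Psi$ at most $K$ in expectation. A draw by $i$ also adds, in expectation,

$$\int_0^X\min(T,1/x)\,dx\ge\log^+(TX).$$

Since $0\le\Psi\le KT$, the expected number of draws made by $i$ while $X>x_*$ is at most $3dKT/\log(Tx_*)=o(T)$.

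With probability $1-O(N^2\log^3T/T)$, draws below $x_*$ are more than $N^2\log^2T$ rounds apart. On this event and $\mathcal G$, every marked bid $x\le x_*$ of the current leader is still on his list. This is clear for the record. Any other such $x$ was drawn after the record. Each smaller rival bid was then exposed to the record, at hazard rate at least $1/N$, for a time $N\log^2T$ before $x$ was drawn. It was therefore already discarded, so $x$ has never lost.

With probability tending to one, $I$ contains neither a new record nor a draw below $x_*$. The condition $X>x_*$ is then constant on $I$. If $I$ is not seeded, all the leader's draws in $I$ are thus among the $o(T)$ counted above. Averaging over $t_0$ proves the lemma. ∎

These few bids shelter higher bids, which in turn shelter still higher ones. Define

$$g(\alpha)=\min\Bigl(4,\frac\alpha{1-\alpha}\Bigr),\qquad \ell_0=\frac LK,\qquad \Phi_t(\ell)=\frac1N\exp\int_\ell^{\ell_0}g(\alpha_t(\ell'))\frac{d\ell'}{\ell'}.$$

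**Proposition 1.** *Fix $c,\epsilon,M>0$ and let $T$ be large. Suppose that $\mathcal G$ holds, $I$ is seeded, and Lemma 1 holds in $I$ with $Z_0=K$. Let $t$ be $M$-tame with $[t-2\ell_0,t]\subset I$, let $1\le\ell_*\le\ell_0$, and assume*

*(i) $\alpha_t(\ell)\ge c$ for $\ell_0e^{-\sqrt{\log T}}\le\ell\le\ell_0$;*

*(ii) $\ell\,\Phi_t(\ell)\ge T^c$ for $\ell_*\le\ell\le\ell_0$.*

*Then $F_1\bigl(T^\epsilon\Phi_t(\ell_*)/\ell_*,\,t\bigr)\ge T^{-\epsilon}\Phi_t(\ell_*)$.*

*Proof.* Choose $h$ small in terms of $c$ and $\epsilon$, put $\Lambda=16/h^3$, and then choose $\delta$ small. Let $\ell_n=\ell_0(1+h)^{-n}$ and $\Gamma_n=\Lambda/\ell_n$. Set $\rho_n=(1-h)^2g(\alpha_t(\ell_n))$ if $\ell_n$ is regular and $\alpha_t(\ell_n)\ge h$, and $\rho_n=0$ otherwise. Starting from $y_0=x_*$ and $\phi_0=K/N$, define

$$J_n=(y_n,y_{n+1}],\quad |J_n|=\phi_n(\Gamma_{n+1}-\Gamma_n),\quad m_n=\frac{\rho_n|J_n|}{\Gamma_{n+1}},\quad\phi_{n+1}=\phi_n+m_n.$$

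We consider the $O(\log T)$ indices with $\ell_n\ge\ell_*$. At regular scales, $\log(\phi_{n+1}/\phi_n)=hg(\alpha_t(\ell_n))+O(h^2)$. The function $g(\alpha_t(\ell))$ is Lipschitz in $\log\ell$, so (F2) gives

$$\phi_n=\Phi_t(\ell_n)\,T^{O(h)},\qquad\phi_n\ell_n\ge T^{c/2}.\tag{4}$$

Lemma 1 applies in $J_n$ with $Z=2\Lambda K(N\phi_n)(1+h)^{n+1}$. Write $e_n=(\log Z)^4/N$ for its additive error. By (i), $N\phi_n$ grows geometrically from $K$, apart from boundedly many steps, until it exceeds every power of $\log T$. Consequently

$$\sum_ne_n/\phi_n=o(1).\tag{5}$$

We prove by induction that $F_1(y_n,\cdot)\ge\phi_n$ on $[t-\ell_n,t]$. The case $n=0$ holds because $I$ is seeded. Assume the claim up to $n$. Then $\phi_n\le1$, and $y_{n+1}\le x_*+\phi_n\Gamma_{n+1}<1$ by Eq. (4).

Put $\Delta_j=\log^2T/\phi_j=o(\ell_j)$, and let $[s,u]\subset[t-\ell_n+\Delta_n,t]$. No rival has a bid below $x_*$ in this period, since $\ell_0\gg N\log^2T$. For $j\le n$, rival bids in $J_j$ are discarded at rate at least $\phi_j$. Those present during $[s,u]$ were therefore drawn after $s-\Delta_j$. Comparing their outflow with their inflow gives

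$$\phi_j\int_s^uG(J_j,v)\,dv\le(1+o(1))|J_j|\Bigl(\int_s^u\mu+d\Delta_j\Bigr)+O(e_j).$$

Divide by $\phi_j$ and sum over $j\le n$. By Eqs. (4) and (5),

$$\int_s^ur_1(y_{n+1},v)\,dv\le\Gamma_{n+1}\int_s^u\mu+o(1).\tag{6}$$

If $\rho_n=0$ the induction step is trivial. Otherwise $\bar\lambda_1\ge h$ and $\rho_n\bar\mu\le(1-h)^2\bar\lambda_1$ at scale $\ell_n$. Let $f$ be the mass of the leader's bids in $J_n$ that were drawn during $I$. If $f\le m_n/(1-h)$ on $(s,u]$, Eq. (6) and (F2) give

$$\begin{aligned}f(u)-f(s)&\ge|J_n|\Bigl[(u-s)\Bigl(\bar\lambda_1-\frac{\rho_n\bar\mu}{1-h}\Bigr)-O(\delta\ell_n)\Bigr]-o(\phi_n)\\&\ge m_n\Bigl[\frac{h^2}4\Gamma_{n+1}(u-s)-\frac h2\Bigr].\end{aligned}$$

Let $u\in[t-\ell_{n+1},t]$. If $f$ has exceeded $m_n/(1-h)$ since $t-\ell_n+\Delta_n$, take $s$ to be the last such time up to $u$. If not, take $s=t-\ell_n+\Delta_n$, so that $\Gamma_{n+1}(u-s)\ge\Lambda h/2$. In both cases $f(u)\ge m_n$, which completes the induction.

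Finally take $\ell_{n+1}<\ell_*\le\ell_n$, and use Eq. (4) together with $y_n\le2\Lambda\phi_n/\ell_n$. ∎

**Corollary 1.** $\alpha_{t_0}(L)\le1/\gamma+o(1)$ *in probability.*

*Proof.* Suppose $\alpha_{t_0}(L)\ge1/\gamma+2\epsilon$, with $\epsilon$ small. By Lemma 2 we may assume that $I$ is seeded. By (F1), outside an event of probability $O(1/(\epsilon M^2))$, the times in $I$ that are not $M$-tame have measure below $\epsilon L/6$. Then (F3) supplies a tame $t$ with $[t-2\ell_0,t]\subset I$ and $\alpha_t(\ell)\ge1/\gamma+\epsilon$ for all $\ell\le\ell_0$.

It follows that $\ell\Phi_t(\ell)\ge(\ell/N)(\ell_0/\ell)^\rho$ for a fixed $\rho>1/(\gamma-1)$. The right side exceeds a positive power of $T$ at $\ell=1$ and at $\ell=\ell_0$, hence also in between. Proposition 1 with $\ell_*=1$ now gives $F_1>1$, which is impossible. Let $M\to\infty$. ∎

## V. A player who seldom loses

A player who seldom loses draws few bids, so he cannot accumulate many low ones. We need this both for the game and for its limits.

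A *fluid solution* is a family of distribution functions $F_i$ and rates $\lambda_i\in[0,1]$, with $\sum\lambda_i=d-1$, such that

$$|J|\lambda_i-r_i(y)F_i(J)\le\partial_vF_i(J)\le|J|\lambda_i-r_i(x)F_i(J)\tag{7}$$

for every $J=(x,y]$. We also require this for $J=[0,y]$, with $r_i(x)$ read as $0$. Solutions of Eq. (2) are fluid solutions. A *scale-free solution* is defined in the same way, but with prices in $[0,\infty)$, locally finite masses, and $r_i=\sum_{j\ne i}F_j$.

**Proposition 2.** *Fix $0\le\rho_0<\rho<1$ and $M\ge1$. Consider the game on $\mathcal G$ with $T$ large and $k\ge k_T$, or a fluid or scale-free solution with any $k>0$. Let $t$ be $M$-tame, and suppose*

$$\bar\lambda_1(\ell)\le\rho_0\bar\mu(\ell)\ \text{ for }\ell_*\le\ell\le\ell_0,\qquad F_1(y,\cdot)\le k+M\ell_0y\ \text{ on }[t-\ell_0,t].$$

*Then, with $C=C(d,\rho_0,\rho,M)$, for $\ell_*\le\ell\le\ell_0$ and all $y$,*

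$$F_1(y,\cdot)\le C\bigl[k(\ell_0/\ell)^\rho+1/\ell+\ell y\bigr]\quad\text{on }[t-\ell,t].\tag{8}$$

*Proof.* Choose $\rho_1\in(\rho_0,\rho)$, and then $h<1/2$ with

$$(1-h)^2\rho_1>\rho_0,\qquad(1+h^2)e^{h\rho_1}\le(1+h)^\rho.$$

We next choose $\Lambda$ large, $\delta$ small, $\zeta$ small and $\kappa$ large, in this order. As before, $\ell_n=\ell_0(1+h)^{-n}$ and $\Gamma_n=\Lambda/\ell_n$.

*The barrier.* We construct an increasing function $\psi$ and levels $y_n$ with $\int_0^{y_n}dy/\psi=\Gamma_n$. On $[0,y_0]$ let $\psi=\max(k,\kappa/\ell_0)+M\ell_0y$, and put $\phi_0=\psi(y_0)=e^{M\Lambda}\psi(0)$ and $\sigma_0=M\Lambda$. On $(y_n,y_{n+1}]$ let

$$\psi(y)=\phi_n+\sigma_n(y-y_n)/\Gamma_n,$$

so that $\psi(y_{n+1})=e^{h\sigma_n}\phi_n$. Then set

$$\phi_{n+1}=\max\Bigl((1+h^2)e^{h\sigma_n}\phi_n,\frac\kappa{\ell_{n+1}}\Bigr),\qquad\sigma_{n+1}=\begin{cases}\max(\rho_1,\sigma_n/2)&\ell_n\text{ regular},\\(1+h)\sigma_n&\text{otherwise.}\end{cases}$$

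By (F2), $\sigma_n$ is bounded and equals $\rho_1$ for all but boundedly many $n$. Hence $\phi_{n+1}/\phi_n$ and $y_{n+1}\ell_n/\phi_n$ are bounded independently of $\kappa$, and

$$\phi_n\le C[k(\ell_0/\ell_n)^\rho+\kappa/\ell_n].$$

It is thus enough to prove by induction that

$$F_1(y,\cdot)\le\phi_n+\sigma_n(y-y_n)^+/\Gamma_n\quad\text{on }[t-\ell_n,t].\tag{9}$$

This holds for $n=0$. At an irregular scale the slope is unchanged and the step is trivial. Let $\ell_n$ be regular and put $Y=y_{n+1}$. The earlier steps give $F_1\le\psi$ on $[0,Y]\times[t-\ell_n,t]$. Except in the scale-free case, we may assume $Y<1$ and $\phi_n<1$, since otherwise there is nothing to prove.

*The hazard.* We claim that for $[s,u]\subset[t-\ell_n,t]$,

$$\int_s^ur_1(Y,v)\,dv\ge(1-h)\Gamma_{n+1}\int_s^u\mu-\delta.\tag{10}$$

Let $s'=s+\zeta\ell_n$. If $u\le s'$ the right side is negative. Suppose next that $G(Y,v)\ge\sqrt\zeta\phi_n$ at some $v\in[s',u]$. The inflow below $Y$ in a time $\zeta\ell_n$ is $O(\zeta\phi_n)$, so $G(Y,\cdot)\ge\sqrt\zeta\phi_n/2$ on $[v-\zeta\ell_n,v]$. The left side is then at least $\zeta^{3/2}\kappa/(2d)$. This suffices for large $\kappa$, since the right side is at most $2d\Lambda$.

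In the remaining case $G(Y,\cdot)<\sqrt\zeta\phi_n$ on $[s',u]$. Discard an initial part of $[0,Y]$ carrying at most a fraction $h/3$ of $\int_0^Ydy/\psi$, so that boundedly many linear pieces remain. Cut them into boundedly many intervals $J$, on each of which $\psi$ varies by a factor at most $1+h/3$. On these intervals $\psi$ is comparable with $\phi_n$. None of these bounds depends on $\zeta$ or $\kappa$.

The rivals' outflow from $J$ during $[s',u]$ is at least their inflow minus $\sqrt\zeta\phi_n$. Their bids in $J$ are discarded at rate at most $\sup_J\psi+\sqrt\zeta\phi_n$. Therefore

$$\int_{s'}^uG(J,v)\,dv\ge\frac{|J|}{\sup_J\psi}\int_s^u\mu-O(\sqrt\zeta).$$

Summing over $J$ and using $r_1\ge(1-\sqrt\zeta)G$ proves Eq. (10).

*The next level.* Let $J=(Y,y]$ and $f=F_1(J,\cdot)$. By Eq. (9), $f\le f_+:=\psi(Y)+\sigma_n|J|/\Gamma_n$. Put

$$m=\max(h^2f_+,\ \rho_1|J|/\Gamma_{n+1}).$$

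On an interval $(s,u]$ where $f\ge(1-h)m$, Eq. (10) and (F2) give

$$\begin{aligned}f(u)-f(s)&\le m\bigl[\Gamma_{n+1}(u-s)\bigl(\bar\lambda_1/\rho_1-(1-h)^2\bar\mu\bigr)+O(\Lambda\delta)+o(1)\bigr]\\&\le m\bigl[-c_1\Gamma_{n+1}(u-s)+h/2\bigr].\end{aligned}$$

Here $c_1=\bigl((1-h)^2-\rho_0/\rho_1\bigr)/2>0$, and we used $\bar\mu\ge1/2$.

Since $f\le m/h^2$ and $\Gamma_{n+1}(\ell_n-\ell_{n+1})=\Lambda h$, a large $\Lambda$ forces $f$ below $(1-h)m$ before time $t-\ell_{n+1}$. Applying the same inequality from the last time that $f$ was below $(1-h)m$, we get $f\le m$ on $[t-\ell_{n+1},t]$. Thus $F_1(y,\cdot)\le\psi(Y)+m$ there, which implies Eq. (9) for $n+1$. ∎

## VI. The game with infinite lists

We now show that a player with only $O(\sqrt x)$ mass below $x$ cannot outperform a rival.

**Proposition 3.** *There is no fluid solution on $-\infty<v\le0$ such that $\bar\lambda_i(\ell)\to\lambda_i^*$ for all $i$ as $\ell\to\infty$, with $\lambda_1^*<\lambda_2^*$, and*

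$$F_1(x,v)\le C(\sqrt x+|v|x).\tag{11}$$

*Proof.* Suppose that such a solution exists.

*Concavity.* Fix $i$ and $x>0$. By Eq. (7), the total outflow below $x$ has rate at most $r_i+\sum_{j\ne i}F_j\le d\,r_i(x)$. The total inflow has rate $(d-1)x$, and the total mass is at most $d$. Hence $\int_s^ur_i(x,v)dv\ge x(u-s)/2-1$. Integrating Eq. (7) from $-\infty$ shows that $F_i$ is continuously differentiable for $x>0$, with

$$P_i(x,u)=\int_{-\infty}^u\lambda_i(s)\exp\Bigl(-\int_s^ur_i(x,v)\,dv\Bigr)ds.\tag{12}$$

So $P_i$ is nonincreasing in $x$, $xP_i\le F_i$, and $\partial_vP_i=\lambda_i-r_iP_i$.

*A maximum principle.* Fix a rival $j$ and a time $u$. Define

$$B(v)=\int_v^u(\lambda_j-\lambda_1),\qquad E=F_j-F_1+xB,\qquad H=\prod_{i\ne1,j}(1-F_i).$$

Since $r_1-r_j=H(F_j-F_1)$, the derivative $E_x=P_j-P_1+B$ obeys

$$\partial_vE_x=-r_jE_x+HP_1E+B\,(r_j-HxP_1).\tag{13}$$

The last bracket is nonnegative, because $r_j\ge HF_1\ge HxP_1$. We deduce that the following cannot hold for any $x_1\in(0,1)$ and $s<u$:

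$$B\ge0\text{ and }E(x_1,\cdot)\ge0\text{ on }[s,u],\qquad B(s)>P_1(x_1,s).\tag{14}$$

Indeed, $E_x(\cdot,s)$ would be positive on $[x_1,1]$. Gronwall's inequality for the supremum of its negative part gives $E_x\ge0$, hence $E\ge0$, on $[x_1,1]\times[s,u]$. Equation (13) then keeps $E_x$ strictly positive, so $E(1,u)>0$. But $E(1,u)=0$ by normalization.

It follows that the following cannot hold either:

$$F_j(x,\cdot)>F_1(x,\cdot)\text{ on }[s,u],\qquad x\int_s^u(\lambda_j-\lambda_1)>F_1(x,s).\tag{15}$$

Replacing $u$ by the time in $[s,u]$ that maximizes the integral would turn Eq. (15) into Eq. (14). The rest of the proof produces one of these two forbidden situations.

Put $2\epsilon=\lambda_2^*-\lambda_1^*$ and $\eta=\epsilon/3\le1/6$. Move the origin of time to a minimum of $v\mapsto\int_v^0(\lambda_2-\lambda_1-\epsilon)$. For $j=2$ and $u=0$ we now have $B(v)\ge\epsilon|v|$. Equation (11) persists with a new constant.

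*First case: $G(x,-\eta/\sqrt x)/\sqrt x\to\infty$ as $x\to0$.* Since $\partial_vG\le(d-1)x$, we have $r_1/\sqrt x\to\infty$ uniformly for $v\in[-2/\sqrt x,-\eta/\sqrt x]$. Also $P_1(x,-2/\sqrt x)\le3C/\sqrt x$ and $\partial_vP_1\le1-r_1P_1$. Hence, for all $x$ up to some $x_1<1$,

$$P_1(x,v)\le2\eta/\sqrt x\quad\text{for }-1/\sqrt x\le v\le0.$$

For $v\le-1/\sqrt x$ we get $P_1(x,v)\le P_1(v^{-2},v)\le2\eta|v|<B(v)$, so $E_x>0$ there.

Let $m$ be the supremum of $\max(-E,0)/\sqrt x$ over $x\le x_1$ and $v\le0$. It is finite, because $E(0+,v)\ge0$ and $E_x\ge-2\eta/\sqrt x$. Integrating Eq. (13) from time $-1/\sqrt x$ gives $E_x\ge-2\eta m/\sqrt x$. Thus $m\le4\eta m$, and $m=0$. We have obtained Eq. (14) with $s=-1/\sqrt{x_1}$, a contradiction.

*Second case: the same ratio is bounded along a sequence $z\to0$.* Rescale by

$$F_i^{(z)}(x,v)=z^{-1/2}F_i(zx,v/\sqrt z).\tag{16}$$

On $-\eta\le v\le0$ these functions are concave in $x$ and at most $C(1+x)$. They are equicontinuous on compact sets with $x>0$. A subsequence converges to a scale-free solution with constant rates $\lambda_i^*$.

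Condition (15) is invariant under this rescaling and consists of strict inequalities. If it held for the limit, or for a limit of rescalings of the limit, it would hold for the original solution at some $x<1$. So it fails for all these solutions.

We show that the limit satisfies $F_j(x,v)\le C\sqrt x$ for all $j$, $x\ge1$ and $v\ge-\eta/4$. If $\lambda_j^*\le\lambda_1^*$, then $\lambda_j^*<(d-1)/2$. Proposition 2 applies to player $j$ at every $t\ge-\eta/2$, with $\ell_0=\eta/2$, and the choice $\ell=x^{-1/2}$ gives the bound for large $x$. In particular it holds for player 1.

Now let $\lambda_j^*>\lambda_1^*$, and suppose that $F_j(x,u)/\sqrt x$ is unbounded in this region. Take $s=u-R/\sqrt x$, with $R$ a large constant. The second inequality of Eq. (15) holds by the bound on $F_1$. The first holds once $F_j(x,u)/\sqrt x$ is large enough, since $\partial_vF_j\le x$. This is a contradiction, so the bound holds for every player.

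Rescale again by Eq. (16), now with $z\to\infty$. A subsequential limit belongs to the set $\mathcal X$ of scale-free solutions on $v\le0$, with rates $\lambda_i^*$, that are concave in $x$ and satisfy $F_i\le C\sqrt x$ everywhere. This set is compact and is preserved by rescaling and by moving the time origin backwards. Let $a_i$ and $b_i$ be the supremum and infimum of $F_i/\sqrt x$ over all $x$, $v$ and members of $\mathcal X$. Integrating Eq. (7) gives

$$a_i\sum_{j\ne i}b_j\le2\lambda_i^*\le b_i\sum_{j\ne i}a_j.\tag{17}$$

For $j\ne1$ we have $\lambda_j^*\ge1-\lambda_1^*>0$, so $b_j>0$. Summed over $i$, the two outer members of Eq. (17) coincide. All the inequalities are therefore equalities.

We claim that $b_2>a_1$. If $\lambda_1^*=0$, then $a_1=0$ and this is clear. Otherwise choose a member of $\mathcal X$ with $F_1(1,0)=a_1$. Equation (12) gives $P_1\le a_1/(2\sqrt x)$, so equality must hold at $v=0$ for $x\le1$. This forces $F_j=b_j\sqrt x$ for all $j\ne1$, $x\le1$ and $v\le0$, and then $F_1=a_1\sqrt x$ there too. Subtracting the stationary equations $r_iP_i=\lambda_i^*$ for $i=1,2$, we find

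$$(b_2-a_1)\sum_{j\ge3}b_j=2(\lambda_2^*-\lambda_1^*)>0.$$

For $d=2$ this is already a contradiction, and for $d\ge3$ it proves the claim. Every member of $\mathcal X$ then satisfies Eq. (15) with $j=2$, $x=1$, $u=0$ and $s$ very negative. This is the final contradiction. ∎

**Corollary 2.** *Consider a sequence of fluid solutions, or of realizations in $\mathcal G$ with $T\to\infty$. Suppose that the hypotheses of Proposition 2 hold with fixed $\rho_0,\rho,M$ and $\ell_*=1$. For fixed $\epsilon>0$, it is impossible that*

$$\ell_0\to\infty,\qquad k\ell_0^\rho\to0,\qquad\max_j\bar\lambda_j(\ell)-\bar\lambda_1(\ell)\ge\epsilon\ \text{ for }1\le\ell\le\ell_0.$$

*Proof.* Shift $t$ to $0$. The $F_i$ are monotone in $x$ and $1$-Lipschitz in time, up to $1/N\le k\to0$ in the game. Along a subsequence they converge at rational $x$, locally uniformly in time, and the $\lambda_i$ converge weakly. By Eq. (3), the limit obeys Eq. (7) for rational endpoints. The concavity step above makes it continuous for $x>0$, so it is a fluid solution on $v\le0$.

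Tameness passes to the limit, so its backward averages converge as $\ell\to\infty$. After relabelling the rivals, $\lambda_2^*\ge\lambda_1^*+\epsilon$. Equation (8) with $\ell=\max(|v|,x^{-1/2})$ gives Eq. (11). This contradicts Proposition 3. ∎

*Proof of Theorem 2.* If the conclusion fails, some player, say 1, has average losing rate at most $(d-1)/d-2\epsilon$ on $[0,\tau]$ for arbitrarily large $\tau$. By (F1) and (F3) there is an $M$-tame time, with $M$ fixed, at which $\bar\lambda_1(\ell)\le(d-1)/d-\epsilon$ for $\ell\le\ell_0=\epsilon\tau/6$. We can therefore take $\rho_0<\rho<1$. On $[0,\tau]$,

$$F_1(y,\cdot)\le C\sqrt y+\tau y\le C/\tau+(C+1)\tau y.$$

With $k=C/\tau$, and $M$ enlarged if necessary, this contradicts Corollary 2. ∎

## VII. Market shares

We return to finite lists and prove Theorem 1(a). Fix $0\le p<q\le1$ and let $I=[p\tau,q\tau]$. Three statements about the losing frequencies in $I$ hold in probability.

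First, *every player loses with frequency at least $(d-1)\theta-o(1)$.* We may assume $\gamma<\infty$. Suppose that, along a sequence of realizations in $\mathcal G$, player 1 loses with frequency at most $(d-1)\theta-2\epsilon$. By (F1) and (F3) there is a tame time at which $\bar\lambda_1(\ell)\le(d-1)\theta-\epsilon$ for $\ell\le\ell_0=\epsilon|I|/6$. We can take

$$\rho_0<\rho<\frac\theta{1-\theta}\le\min\Bigl(1,\frac1{\gamma-1}\Bigr).$$

Counting all draws gives $F_1(y,\cdot)\le k_T+3\tau y$. Moreover $k_T\ell_0^\rho=N^{-1+\rho(\gamma-1)+o(1)}\to0$. Since $\max_j\bar\lambda_j\ge(d-1)/d$, this contradicts Corollary 2.

Second, *if $\gamma>d$ and the leader does not change in $I$, he loses with frequency at most $(d-1)\theta+o(1)$.* This follows by averaging Corollary 1 over $t_0\in I$.

Third, *if $d<\gamma<\infty$ and the leader does not change in $I$, any two of his rivals have the same losing frequency up to $o(1)$.* Label two rivals 1 and 2, and suppose that the average of $\lambda_2-\lambda_1$ on $I$ is at least $2\epsilon$. Put $\ell_0=N\log^2T=o(\tau)$. By (F1) and (F3) there is a tame $t$ with $[t-2\ell_0,t]\subset I$ and $\bar\lambda_2-\bar\lambda_1\ge\epsilon$ at all scales up to $\ell_0$. In particular $\bar\lambda_1\le(d-1-\epsilon)/2$, so we can take $\rho_0<\rho<1$.

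Every bid of player 1 is exposed to the record. On $\mathcal G$, his bids during $[t-\ell_0,t]$ therefore have age at most $\ell_0$, and $F_1(y,\cdot)\le k_T+2\ell_0y$. Since $k_T\ell_0^\rho\to0$, this again contradicts Corollary 2.

The losing frequencies sum to $d-1$. For $\gamma\le d$, the first statement makes all shares tend to $1/d$. For $\gamma>d$, the three statements give the leader a share $1-(d-1)\theta$ and each rival a share $\theta$, provided that the leader does not change in $I$. For $\gamma=\infty$ the second statement alone suffices.

Now divide $[0,\tau]$ into $m$ equal intervals. The $n$th draw is a record with probability $1/n$, so the expected number of intervals containing a change of leader is $O(\log m)$. Letting $T\to\infty$ and then $m\to\infty$ proves (a).

For (b) we need only consider $\gamma>d$. Let $R_n$ be the leader after round $n$. The outcomes of the rounds depend only on the entries selected and on the relative order of the bids. Given this information up to the offers of round $n$, each loser draws the new record with probability $1/(dN+(d-1)n)$. The number of changes of leader from $i$ to $j\ne i$ therefore has compensator

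$$\sum_n\frac{\mathbf 1\{R_{n-1}=i,\ j\text{ loses round }n\}}{dN+(d-1)n}.$$

On $[\epsilon T,T]$ the jump probabilities are $O(1/T)$, so the processes $u\mapsto R_{\lfloor uT\rfloor}$ are tight on $[\epsilon,1]$. By the shares just found, the compensator equals

$$c\int\mathbf 1\{R_{\lfloor uT\rfloor}=i\}\frac{du}u+o(1),\qquad c=\frac{1-\theta}{d-1}.$$

Every limit is thus the Markov chain on $(0,1]$ that jumps to each other state at rate $c/u$. Its marginals are uniform by symmetry.

Equivalently, the state is redrawn uniformly at the points of a Poisson process of intensity $(cd)\,u^{-1}du$. Read backwards from $u=1$, the gaps form a stick-breaking sequence with Beta$(1,cd)$ fractions and independent uniform labels. The total lengths carrying each label are Dirichlet$(c,\dots,c)$ [9,5]. This is the limit of $(V_i(T)/T)_i$, and (b) follows from (a). ∎

## VIII. The bid distribution of the leader

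Let $d<\gamma<\infty$, and put $\rho=\theta/(1-\theta)<1$. We use the setting of Sec. IV and write $\alpha=\alpha_{t_0}$. Limits are in probability. To prove Theorem 1(c), we show that the leader's share is the same on all polynomial time scales.

By Sec. VII, $\mathbb E\alpha(\ell)\to\theta$ for every deterministic $\ell=o(\tau)$. We also have a uniformity principle:

**(U)** If $\alpha(\ell')\to\theta$ for a deterministic $\ell'$, then $\alpha(\ell)\to\theta$ uniformly for $\ell$ between $\ell'\log T$ and the time since the last change of leader.

Indeed, $\alpha(\ell)$ differs by $O(\ell'/\ell)$ from the average over $t\in[t_0-\ell,t_0]$ of $\alpha_t(\ell')$, computed for the leader at $t$. So (U) follows from the Hardy–Littlewood maximal inequality applied to $t\mapsto|\alpha_t(\ell')-\theta|$.

Corollary 1 and the value of the mean give $\alpha(L)\to\theta$ for every $L$ allowed in Sec. IV. By Lemma 2, $I$ is then seeded with probability tending to one. Apply (U) with $\ell'=\tau e^{-2\sqrt{\log T}}$, and from now on take $L=\tau/\log T$. Hypothesis (i) of Proposition 1 then holds at $t_0$ with $c=\theta/2$. Define

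$$\chi(w)=\log_T\Phi_{t_0}(T^w)=-\theta+\int_w^{1-\theta}g(\alpha(T^v))\,dv+o(1).$$

We claim that

$$\alpha(T^w)\to\theta\quad\text{for every }0<w<1-\theta.\tag{18}$$

Suppose this is known for $w>w_1$, as it trivially is for $w_1=1-\theta$. Then $\chi(v)\to-\rho v$ uniformly on $[w_1,1-\theta]$. Fix $w\in(\rho w_1,w_1]$ with $w<1-\theta$. Since $\chi$ is nonincreasing,

$$v+\chi(v)\ge w-\rho w_1-o(1)\quad\text{for }w\le v\le1-\theta.\tag{19}$$

We next show that

$$\chi(w)+w\,g(\alpha(T^w))\le o(1).\tag{20}$$

Suppose the left side exceeds a fixed $c'>0$. As in Corollary 1, outside an event of arbitrarily small probability, we can choose a tame $t\in[t_0-T^w,t_0]$ with $\alpha_t(\ell)\ge\alpha(T^w)-\epsilon$ for $\ell\le\epsilon T^w/6$. At scales $\ell\ge T^w\log T$, the averages at $t$ and $t_0$ differ by $o(1)$. Hypothesis (i) and Eq. (19) thus carry over to $t$. For $0\le v\le w$,

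$$v+\log_T\Phi_t(T^v)\ge v+\chi(w)+(w-v)\,g(\alpha(T^w))-O(\epsilon).$$

The right side is affine in $v$. For small $\epsilon$ it exceeds a positive constant at both endpoints. Proposition 1 with $\ell_*=1$ then gives $F_1>1$. This proves Eq. (20).

On $[0,1]$ the function $g$ lies above its tangent at $\theta$, with equality only at $\theta$. The truncation at $4$ does not affect this, since the tangent stays below $3$. Hence $\mathbb E\chi(w)\ge-\rho w-o(1)$, and Eq. (20) gives

$$\mathbb Eg(\alpha(T^w))\le g(\theta)+o(1).$$

As $\mathbb E\alpha(T^w)\to\theta$, the expected gap between $g$ and its tangent tends to zero. So $\alpha(T^w)\to\theta$. We have replaced $w_1$ by $\rho w_1$, and iteration proves Eq. (18).

Fix $w\in(0,1-\theta)$ and $\epsilon>0$. With probability as close to one as we wish, $t_0$ is $M$-tame and the leader has not changed for a time $\epsilon'\tau$, for suitable fixed $M$ and $\epsilon'$. Proposition 1 with $\ell_*=T^w$ gives

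$$F_1(T^{-(1+\rho)w+\epsilon},t_0)\ge T^{-\rho w-\epsilon}.$$

By Eq. (18) and (U), Proposition 2 applies with $\ell_0=\epsilon'\tau$, $k=k_T$, $\ell_*=T^w$ and exponents arbitrarily close to $\rho$. It gives

$$F_1(T^{-(1+\rho)w},t_0)\le T^{-\rho w+\epsilon}.$$

The number $\beta=(1+\rho)w$ ranges over $(0,1)$, and $\rho w=\beta/\gamma$. Since $w$ and $\epsilon$ are arbitrary, Theorem 1(c) follows. ∎

## IX. Conclusions

We have determined how business is shared in the one-winner auction. The limits of long lists and long times do not commute. With infinite lists and bounded initial densities, the time-averaged shares become equal, as Ref. [1] anticipated. With lists of any fixed length, the current leader eventually takes almost every deal. The two regimes are joined by the share

$$\max\Bigl(\frac1d,\ 1-(d-1)\frac{\log N}{\log T}\Bigr)$$

of the leader, which has a transition at $T=N^{d+o(1)}$. No market structure is needed to make the players unequal.

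Beyond the transition, the inequality does not average out. The lead changes hands on a time scale comparable with the age of the market, so the cumulative shares remain random. For two players and $T=N^3$, for example, the leader wins two rounds out of three, and the total share of a given player tends in law to $(1+B)/3$, with $B$ distributed as Beta$(2/3,2/3)$. The effect is easy to miss numerically. With $10^4$ bids per player, the list size quoted in Ref. [1] for its network simulation, the threshold is about $10^8$ rounds for two players and $10^{12}$ for three.

Our results concern averaged shares and the exponent of the leader's distribution at small prices. We have not proved convergence of the whole bid distribution at prices of order one. Nor have we treated the network model of Ref. [1], or its game in which only the highest of three or more bidders adapts.
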